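\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\P}{\operatorname{\mathsf{P}}}
\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\I}{\operatorname{I}}
\newcommand{\vp}{\varepsilon}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Z}{\mathbb{Z}}

\title{Sperner's constant and binomial extremes in tail bounds for sums of
independent sub-exponential random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S_n$ be the sum of $n\ge2$ independent zero-mean random variables with
$\E e^{|X_i|}\le2$. It is shown that
$\P(S_n\ge x)\le\binom n{\lfloor n/2\rfloor}e^{-x}$ for all $x$, and that this
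constant is the best possible for each $n\ge2$. Under Pinelis's condition
$\E(e^{|X_i|}-1-|X_i|)\le\vp$, with any fixed $\vp>0$, the largest value of
$\P(S_n\ge x)$ is found up to a factor $1+o(1)$ as $n\to\infty$ and
$x/\sqrt n\to\infty$. If $x/n$ lies in a given compact subset of $(0,\infty)$
and $n$ is large enough, then this value is exactly a binomial tail, attained
only by identically distributed two-point summands.
\end{abstract}

\noindent\emph{Keywords:} sub-exponential random variables, Orlicz norms,
extremal distributions, Sperner's theorem, large deviations.\quad
\emph{MSC:} 60E15, 60F10.

\section{Known bounds on the largest tails of sums of sub-exponential random
variables: Review}\label{review}

Let $\psi_1(u):=e^u-1$ and $\psi_{11}(u):=e^u-1-u$ for $u\ge0$. Following
Pinelis \cite{pin22}, fix a threshold level $\vp>0$ and, for a random variable
(r.v.) $X$ and $f\in\{\psi_1,\psi_{11}\}$, put
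\[
 \|X\|_{f;\vp}:=\inf\{t>0\colon\E f(|X|/t)\le\vp\}.
\]
The usual sub-exponential norm is $\|\cdot\|_{\psi_1;1}$. The zero-mean r.v.'s
of norm at most $1$ form the classes
\[
 \CC_1:=\{X\colon\E X=0,\ \E\psi_1(|X|)\le\vp\}\ \subset\
 \CC_{11}:=\{X\colon\E X=0,\ \E\psi_{11}(|X|)\le\vp\}.
\]
Unless stated otherwise, $X_1,\dots,X_n$ are independent, not necessarily
identically distributed, and $S_n:=X_1+\dots+X_n$. The best possible tail
bounds for the two classes are
\[
 Q_n^{(1)}(x):=\sup_{X_1,\dots,X_n\in\CC_1}\P(S_n\ge x)\ \le\
 Q_n(x):=\sup_{X_1,\dots,X_n\in\CC_{11}}\P(S_n\ge x).
\]
Any other common bound on the norms is reduced to $1$ by rescaling.

By \cite[Theorem 1.$\vp$]{pin22}, $\E e^{hX}\le1+\vp h^2$ for $X\in\CC_{11}$
and $h\in[0,1]$. The resulting tail bound \cite[Theorem 2.$\vp$]{pin22}, which
improves those in \cite{chafai,versh}, gives
\begin{equation}\label{eq:pin}
 Q_n(x)\le
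 \begin{cases}
  e^{-x^2/(4n\vp)}&\text{if }0\le x\le2n\vp,\\
  e^{n\vp}e^{-x}&\text{if }x\ge2n\vp.
 \end{cases}
\end{equation}
Using the former theorem directly, with $h=1$, one also has
\begin{equation}\label{eq:markov}
 Q_n(x)\le(1+\vp)^ne^{-x}.
\end{equation}
The question here is how far these bounds are from $Q_n^{(1)}$ and $Q_n$. The
summands in our lower bounds will have norm exactly $1$, so that these lower
bounds also constrain any inequality stated in terms of the individual norms.

Recently, Shen and Lv \cite{shen} gave tail bounds under Orlicz conditions that
are optimal up to constant factors in the exponent. Sharp convex-order
comparisons, for classes defined by bounds on tails or on moment generating
functions, were found in \cite{davis,khribch}. The ``missing factors'' in
exponential bounds were recovered in \cite{tal,bent,pin14} for summands bounded
at least from above. Under Bernstein's condition this was done by Fan, Grama
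and Liu \cite{fan}, whose expansion has relative error $o(1)$ for $x=o(n)$. For
a fixed common distribution and fixed $x/n$, the exact asymptotics are due to
Bahadur and Ranga Rao \cite{br}. None of these results identifies $Q_n^{(1)}$
or $Q_n$. Exact extremal tails are known for some other classes: see \cite{djs}
for bounded symmetric summands, treated by methods of extremal set theory, and
\cite{ling} for nonnegative summands with given means.

The use of Sperner's theorem for sums goes back to Erd\H os \cite{erdos}. We
shall also borrow Lubell's random chain \cite{lubell} and the decomposition of
a r.v.\ into two-point r.v.'s, as used in \cite{agkw}. Three classical facts
will be needed; see \cite{lubell} for the first and
\cite[Chapters III and VII]{petrov} for the others.
\begin{itemize}
 \item \emph{LYM inequality.} If $\A$ is an antichain of subsets of an
 $n$-element set (no member contains another), then
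 $\sum_{A\in\A}\binom n{|A|}^{-1}\le1$.
 \item \emph{Kolmogorov--Rogozin inequality.} Let $l>0$ and
 $q(Z):=\sup_z\P(z\le Z\le z+l)$. For independent $Z_i$'s,
 $q(\sum Z_i)\le C\big(\sum(1-q(Z_i))\big)^{-1/2}$, where $C$ is universal.
 \item \emph{Local limit theorem.} Let $N$ be a sum of $n$ independent
 Bernoulli r.v.'s with parameters bounded away from $0$ and $1$, and let $v$ be
 its variance. Then
 $\sqrt{2\pi v}\,\P(N=j)-e^{-(j-\E N)^2/(2v)}\to0$ as $n\to\infty$, uniformly
 in $j\in\Z$.
\end{itemize}
Below, $B_{n,p}$ is a binomial r.v.\ and $\I\{\cdot\}$ is the indicator. All
implied constants may depend on $\vp$.

\section{The best constant in the exponential zone: using Sperner's theorem}
\label{sperner}

Let
\[
 L_n:=\max_{0\le k\le n}\binom nk\vp^k\quad\text{and}\quad c:=1+\tfrac25\vp.
\]

\begin{theorem}\label{th:1}
For all natural $n$ and all real $x$,
\begin{equation}\label{eq:th1}
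 Q_n^{(1)}(x)\le\max(L_n,c^n)\,e^{-x}.
\end{equation}
One has $L_n\ge c^n$ for all $n\ge2$ if $\vp=1$, and for all large enough $n$
for any given $\vp$. Whenever $L_n\ge c^n$,
\[
 \sup_xe^xQ_n^{(1)}(x)=\lim_{x\to\infty}e^xQ_n^{(1)}(x)=L_n.
\]
\end{theorem}

For the usual sub-exponential norm and $n\ge2$, the best constant is thus
$\binom n{\lfloor n/2\rfloor}$. The proof rests on two lemmas. For
$X\in\CC_1$ and $\tau>0$, put
\[
 u_X(\tau):=\E e^{\min(X,\tau)}\quad\text{and}\quad
 v_X(\tau):=\E e^X\I\{X>\tau\}.
\]

\begin{lemma}\label{lem:anti}
Let $X_i\in\CC_1$, $\tau_i>0$, $u_i:=u_{X_i}(\tau_i)$, and
$v_i:=v_{X_i}(\tau_i)$. Then
\begin{equation}\label{eq:anti}
 e^x\P(S_n\ge x)\le\max_\A\sum_{A\in\A}\prod_{i\in A}v_i\prod_{i\notin A}u_i,
\end{equation}
where the maximum is over all antichains $\A$ of subsets of $\{1,\dots,n\}$.
\end{lemma}

\begin{proof}
The restrictions of the measure $e^y\P(X_i\in dy)$ to $(-\infty,\tau_i]$ and
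$(\tau_i,\infty)$ have total masses $u_i^0:=\E e^{X_i}\I\{X_i\le\tau_i\}>0$ and
$v_i$. Let $U_i$ and $V_i$ be distributed according to these restrictions,
normalized, with all $2n$ r.v.'s independent. (If $v_i=0$, let
$V_i:=\tau_i+1$.) The law of $X_i$ is the expectation of the random measure
with masses $u_i^0e^{-U_i}$ at $U_i$ and $v_ie^{-V_i}$ at $V_i$. So, with
$s_B:=\sum_{i\in B}V_i+\sum_{i\notin B}U_i$,
\[
 \P(S_n\ge x)=\E\sum_{B\colon s_B\ge x}\
 \prod_{i\in B}v_ie^{-V_i}\prod_{i\notin B}u_i^0e^{-U_i}.
\]
The minimal sets $A$ with $s_A\ge x$ form a random antichain $\A$, and every
$B$ in the sum contains one of them. Summing over all supersets of each
$A\in\A$, we get
\[
 \P(S_n\ge x)\le\sum_A\E\I\{A\in\A\}\prod_{i\in A}v_ie^{-V_i}
 \prod_{i\notin A}\big(u_i^0e^{-U_i}+v_ie^{-V_i}\big).
\]
The event $\{A\in\A\}$ does not involve the $V_i$'s with $i\notin A$, and so
these can be integrated out. We have
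$v_i\E e^{-V_i}=\P(X_i>\tau_i)\le\P(X_i>\tau_i)e^{\tau_i-U_i}$. Hence, after
this integration, the factor with index $i\notin A$ is at most $u_ie^{-U_i}$.
It remains to use the inequality $e^{-s_A}\le e^{-x}$ for $A\in\A$.
\end{proof}

\begin{lemma}\label{lem:tau}
For each $X\in\CC_1$ there is a $\tau>0$ such that
\begin{equation}\label{eq:tau}
 v_X(\tau)\le\vp\quad\text{and}\quad u_X(\tau)+\tfrac25v_X(\tau)\le c.
\end{equation}
\end{lemma}

\begin{proof}
Let
\[
 \Xi_\tau(y):=e^y\I\{y>\tau\}-(e^{|y|}-1),\qquad
 \Theta_\tau(y):=e^{\min(y,\tau)}-1+\tfrac25\Xi_\tau(y).
\]
Then $v_X(\tau)\le\vp+\E\Xi_\tau(X)$, and the second inequality in
\eqref{eq:tau} holds as soon as $\E\Theta_\tau(X)\le0$. If $\tau\ge1$, then
$\Xi_\tau(y)\le y$ for all $y$, whence $v_X(\tau)\le\vp$.

We choose $\tau$ at random. Given $t>0$ and $z\in(0,e^t]$, let $T\ge t$ be a
r.v.\ with $\P(T>y)=ze^{-y}$ for $y\ge t$. Then
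\[
 \Theta(y):=\E\Theta_T(y)=
 \begin{cases}
  e^y-1-\frac25(e^{-y}-1)&\text{if }y\le0,\\
  \frac35(e^y-1)&\text{if }0\le y\le t,\\
  zy+e^t-1-zt-\frac25(z-1)&\text{if }y>t.
 \end{cases}
\]
If $\E\Theta(X)\le0$, then $\E\Theta_\tau(X)\le0$ for some $\tau\ge t$.

\emph{Case 1: $v_X(1/2)\le\vp$.} Take $(t,z)=(\frac12,\frac65)$, so that
$v_X(\tau)\le\vp$ for all $\tau\ge t$. We claim that $\Theta(y)\le\frac65y$.
For $y\le0$, this follows from $\Theta(0)=0$ and
$e^y+\frac25e^{-y}\ge2\sqrt{2/5}>\frac65$. For $0\le y\le\frac12$, it follows
from $e^y-1\le2y$. For $y>\frac12$, it follows from $e^{1/2}<1.68$. Thus,
$\E\Theta(X)\le0$.

\emph{Case 2: $v_X(1/2)>\vp$.} Then $\E\Xi_{1/2}(X)>0$. Take $(t,z)=(1,2)$, so
that again $v_X(\tau)\le\vp$ for all $\tau\ge t$. On the intervals
$(-\infty,0]$, $[0,\frac12]$, $(\frac12,1]$, $(1,\infty)$, the function
$\Theta+\frac35\Xi_{1/2}$ equals, respectively,
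\[
 2\sinh y,\qquad 0,\qquad \tfrac35e^y,\qquad 2y+e-2.8.
\]
Each of these is at most $2y$ on its interval; for the third one, by convexity,
it suffices to check the endpoints. So,
$\E\Theta(X)\le-\frac35\E\Xi_{1/2}(X)<0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
Choose the $\tau_i$'s by Lemma~\ref{lem:tau}. With
$\theta_i:=v_i/\vp\in[0,1]$, we have
$(u_i,v_i)\le\theta_i(1,\vp)+(1-\theta_i)(c,0)$ coordinatewise. For a fixed
$\A$, the sum in \eqref{eq:anti} is linear and nondecreasing in each pair
$(u_i,v_i)$. So, we may assume that $m$ of the pairs equal $(1,\vp)$ and the
others equal $(c,0)$. Only subsets of these $m$ indices then contribute, and by
the LYM inequality the sum is at most $c^{n-m}L_m$.

If $m\vp\le5/3$, then $L_m=\max(1,m\vp)\le1+\frac25m\vp\le c^m$. If
$m\vp>5/3$ and $L_m=\binom mk\vp^k$, then
\[
 \frac{L_{m+1}}{L_m}\ge\max\Big(\frac{m+1}{m+1-k},\frac{(m+1)\vp}{k+1}\Big)
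 \ge\frac{(m+1)(1+\vp)}{m+2}\ge c.
\]
So, $c^{n-m}L_m\le c^n$ in the first case and $c^{n-m}L_m\le L_n$ in the
second, which proves \eqref{eq:th1}. For $\vp=1$ we have $L_2=2>c^2$, and the
last display gives $L_n\ge c^n$ for all $n\ge2$. For any $\vp$ and large $n$,
use $L_n\ge(1+\vp)^n/(n+1)$.

For the lower bound, let $\nu_b$ be the zero-mean law on $\{-a,b\}$, with
$a>0$ determined by $\int e^{|y|}\nu_b(dy)=1+\vp$, and let $p:=\nu_b(\{b\})$.
Since $p(e^b-1)\le\vp$, as $b\to\infty$ we have $a=pb/(1-p)\to0$ and hence
$pe^b\to\vp$. If $L_n\ge c^n$, then $L_n=\binom nk\vp^k$ for some $k\ge1$. For
large $x$, choose $b$, by continuity, so that $kb-(n-k)a=x$, and let all the
$X_i$'s have law $\nu_b$. Then, as $x\to\infty$,
\[
 e^x\P(S_n=x)=\binom nk(pe^b)^k\big((1-p)e^{-a}\big)^{n-k}\to L_n.\qedhere
\]
\end{proof}

\section{Asymptotically exact bounds for the Orlicz function $\psi_{11}$}
\label{asymp}

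Let $\psi(y):=\psi_{11}(|y|)$, so that $\psi''(y)=e^{|y|}$, and let
$\sigma:=\psi_{11}^{-1}(\vp)$. For $b>0$, define $a=a(b)>0$, $d=d(b)$, and
$p=p(b)$ by
\[
 d=a+b,\qquad p=a/d,\qquad p\,\psi(b)+(1-p)\psi(a)=\vp.
\]
The left-hand side of the last equation increases from $0$ to $\infty$ in $a$,
and its partial derivatives are positive by the strict convexity of $\psi$. So,
$a(\cdot)$ is well defined and smooth, $a(\sigma)=\sigma$, and
\begin{equation}\label{eq:a'}
 a'=-\frac ab\,\frac{d\psi'(b)-\psi(b)+\psi(a)}{d\psi'(a)+\psi(b)-\psi(a)}<0,
 \qquad p'=\frac{a'b-a}{d^2}<0.
\end{equation}
Let $\mu_b$ be the zero-mean law with masses $1-p$ at $-a$ and $p$ at $b$.

For $b\ge\sigma$, define $h=h(b)$ by
\begin{equation}\label{eq:h}
 \frac{\int_{-a}^bye^{hy}\,dy}{\int_{-a}^be^{hy}\,dy}
 =\frac{\int_{-a}^bye^{|y|}\,dy}{\int_{-a}^be^{|y|}\,dy}.
\end{equation}
The derivative of the left-hand side in $h$ is a positive variance, so that
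$h(\cdot)$ is well defined and smooth. Clearly, $h(\sigma)=0$. For $b>\sigma$
we have $0<h<1$. Indeed, then $b>a$, so that the right-hand side exceeds the
midpoint $(b-a)/2$; and $e^{|y|}/e^y$ is nonincreasing and nonconstant.
Finally, put
\[
 \Phi:=(1-p)e^{-ha}+pe^{hb},\quad r:=\frac{pe^{hb}}\Phi,\quad m:=rd-a,\quad
 R_n:=\frac1{(1-e^{-hd})\sqrt{2\pi nr(1-r)}},
\]
the last for $b>\sigma$. All these are functions of $b$.

\begin{theorem}\label{th:2}
For each $x>0$, the equation $m(b)=x/n$ has a unique root $b>\sigma$. For this
$b$,
\begin{equation}\label{eq:th2}
 Q_n(x)\sim R_n\Phi^ne^{-hx}
\end{equation}
whenever $n\to\infty$ and $x/\sqrt n\to\infty$.
\end{theorem}

No upper restriction on $x$ is imposed here, and so we need to know what
happens as $b\to\infty$. Then
\begin{equation}\label{eq:infty}
 a,\ \ p,\ \ a',\ \ p',\ \ pe^b-\vp,\ \ (pe^b)',\ \ 1-h
 \quad\text{are all}\quad O(e^{-b/2}).
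\end{equation}
Indeed, $p\le\vp/\psi(b)$, so that $a,p,a',p'$ are $O(be^{-b})$ by
\eqref{eq:a'}. Next, $pe^b=\vp+p(1+b)-(1-p)\psi(a)$. Lastly, at $h=1$ the two
sides of \eqref{eq:h} differ by $O(be^{-b})$, while the variance mentioned
above is bounded away from $0$ for $h\in[0,1]$, the corresponding density being
at most $2$ when $d\ge1$.

It follows that $\Phi\to1+\vp$, $r\to\vp/(1+\vp)$, and $m\to\infty$ as
$b\to\infty$. In particular, $r$ is bounded away from $0$ and $1$ on
$[\sigma,\infty)$.

For $X\in\CC_{11}$, measure the distance from $\mu_b$ by
\[
 \delta_b(X):=\E\psi(w(X))+\vp-\E\psi(X),\quad\text{where}\quad
 w(y):=y+a-d\I\{y>0\}.
\]
Then $\delta_b(X)\ge0$, with equality only if $X$ has law $\mu_b$. Let $Y$
denote a r.v.\ with the tilted law $e^{hy}\P(X\in dy)/\E e^{hX}$, and define
independent $Y_i$'s from the $X_i$'s in the same way.

\begin{lemma}\label{lem:mgf}
Uniformly over $X\in\CC_{11}$ and over $b$ in any bounded subset of
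$[\sigma,\infty)$,
\begin{gather}
 \Phi-\E e^{hX}\asymp h^2\delta_b(X),\label{eq:gap}\\
 \E w(Y)^2=O(\delta_b(X)),\qquad
 |\P(X>0)-p|+|\P(Y>0)-r|=O\big(\sqrt{\delta_b(X)}\big).\label{eq:close}
\end{gather}
In particular, for $b>\sigma$, the only maximizer of $\E e^{hX}$ over
$\CC_{11}$ is $\mu_b$.
\end{lemma}

\begin{proof}
By \eqref{eq:h}, for some $\gamma>0$ the function $\gamma e^{|y|}-e^{hy}$ is
orthogonal to all affine functions on $[-a,b]$. Let $f$ have this function as
its second derivative, with $f(-a)=f'(-a)=0$. By the orthogonality,
$f(b)=f'(b)=0$ and $f''$ changes sign at least twice in $(-a,b)$. The sign of
$f''(y)$ is that of $\ln\gamma+|y|-hy$. So, the sign pattern is $+,-,+$, with
$f''(-a)>0$ and $f''(b)>0$. Hence, $f>0$ off $\{-a,b\}$. Also,
$f(y)\sim\gamma e^{|y|}$ as $|y|\to\infty$. By compactness,
$f(y)\asymp\psi(w(y))$ uniformly in $y$ and in bounded $b$. Since
\begin{equation}\label{eq:affine}
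 h^2f(y)-h^2\gamma\psi(y)+e^{hy}\quad\text{is affine in }y,
\end{equation}
we get $\Phi-\E e^{hX}=h^2\big(\E f(X)+\gamma(\vp-\E\psi(X))\big)$, and
\eqref{eq:gap} follows.

For bounded $b$, the quantity $\delta_b(X)$ is bounded and $h$ is bounded away
from $1$. So, $w^2e^{h|w|}=O(\psi(w))$; also, $|e^{hw}-1|\le|w|+\psi(w)$.
Together with \eqref{eq:gap}, the inequality $\E e^{hX}\ge1$, and the identity
\begin{equation}\label{eq:Ew}
 \E w(X)=d\,(p-\P(X>0)),
\end{equation}
these estimates give \eqref{eq:close}.
\end{proof}

\begin{lemma}\label{lem:upper}
Let $n\to\infty$ and let $b>\sigma$ vary so that $h\sqrt n\to\infty$. Then,
uniformly over real $x$ and $X_1,\dots,X_n\in\CC_{11}$,
\[
 \P(S_n\ge x)\le(1+o(1))\,R_ne^{-hx}\max\big(\E e^{hS_n},\Phi^n/2\big).
\]
\end{lemma}

\begin{proof}
Passing to subsequences, assume that $(a,b,d)\to(\bar a,\bar b,\bar d)$, with
$\bar b\in[\sigma,\infty]$. By Markov's inequality, we may also assume that
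$\E e^{hS_n}>R_n\Phi^n/2$. Since $1/R_n=O(h\sqrt n)$,
\[
 \sum_{i=1}^n\big(1-\E e^{hX_i}/\Phi\big)\le\ln(2/R_n)=o(nh^2).
\]
The terms are nonnegative. So, $\Phi-\E e^{hX_i}=o(h^2)$ uniformly over a set
of $n-o(n)$ indices, to be called good. Fix $D\in(0,\bar d)$ and $s$ with
$-\bar a<s<s+D<\bar b$. Then, uniformly over good $i$,
\begin{equation}\label{eq:split}
 \P(Y_i\le s)=1-r+o(1),\qquad\P(Y_i\ge s+D)=r+o(1).
\end{equation}
For $\bar b<\infty$, this follows from Lemma~\ref{lem:mgf}. For
$\bar b=\infty$, use the inequality $\psi(y)-(e^{hy}-1-hy)\ge(y^-)^3/6$, where
$y^-:=\max(-y,0)$. It gives $\E(X_i^-)^3/6\le1+\vp-\E e^{hX_i}\to0$. So,
$\E|X_i|=2\E X_i^-\to0$, and hence $\P(Y_i\le y)\to1/(1+\vp)$ for each $y>0$.
This yields \eqref{eq:split}, because here $\bar a=0$.

By \eqref{eq:split}, for some $\theta=o(1)$ each good $Y_i$ can be generated as
follows. With probability $1-\theta$, it equals $U_i+D_i\xi_i$, where
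$U_i\le s$, $D_i\ge D$, and $\xi_i$ is Bernoulli with parameter $r$,
independent of $(U_i,D_i)$. Otherwise, it is drawn from some other law. Let $N$
be the number of good indices for which the first alternative occurs. By
Chebyshev's inequality, $N\ge\E N-n^{4/5}\sim n$ outside an event of
probability at most $n^{-3/5}=o(R_n)$.

Let $g(z):=e^{-hz}\I\{z\ge0\}$, so that $0\le g\le1$ and
\begin{equation}\label{eq:tilt}
 \P(S_n\ge x)=e^{-hx}\,\E e^{hS_n}\,\E g(Y_1+\dots+Y_n-x).
\end{equation}
Condition on everything except the $\xi_i$'s. After renumbering, the argument
of $g$ is $z+\sum_1^ND_i\xi_i$ for some $z$. With $\pi$ a uniformly random
permutation of $1,\dots,N$, the conditional expectation of $g$ equals
\[
 \E_\pi\sum_{j=0}^N\P(B_{N,r}=j)\,g\big(z+D_{\pi(1)}+\dots+D_{\pi(j)}\big)
 \le\frac{\max_j\P(B_{N,r}=j)}{1-e^{-hD}},
\]
since the arguments of $g$ increase by at least $D$ at each step. By the local
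limit theorem, the last factor in \eqref{eq:tilt} is thus at most
$(1+o(1))R_n(1-e^{-hd})/(1-e^{-hD})$. The latter ratio is eventually at most
$d/D$, and it tends to $1/(1-e^{-D})$ if $\bar b=\infty$. It remains to let
$D\uparrow\bar d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:2}]
Let $t:=x/n$. The number $m$ is the mean of the tilted law $\mu_b$. It vanishes
at $b=\sigma$, is positive for $b>\sigma$, and tends to $\infty$. So, a root
$b$ exists, and $h(b)$ minimizes $\int e^{\theta(y-t)}\mu_b(dy)$ in $\theta$.
By Lemma~\ref{lem:mgf}, for any $z>\sigma$ other than $b$,
\begin{equation}\label{eq:saddle}
 \Phi(z)e^{-h(z)t}>\int e^{h(z)(y-t)}\mu_b(dy)\ge\Phi(b)e^{-h(b)t}.
\end{equation}
Hence, the root is unique. Further, $h\sqrt n\to\infty$, because $m=O(h)$ for
bounded $b$ and $h\to1$ as $b\to\infty$. So, the upper bound in \eqref{eq:th2}
follows from Lemmas~\ref{lem:mgf} and~\ref{lem:upper}.

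For the lower bound, we adjust $b$ so that $x$ becomes an atom of the sum. Let
\begin{equation}\label{eq:K}
 K(z):=\frac{x+na(z)}{d(z)},\quad\text{so that}\quad
 K'=\frac{(n-K)a'-K}d\le-\frac Kd\quad\text{if }K\le n.
\end{equation}
We have $K(b)=nr$ and $d(z)\le2z$ for $z\ge\sigma$. So,
$K(b_*)=k:=\lfloor nr\rfloor$ for some $b_*\ge b$ with $b_*-b=O(b/n)$.

Keeping $h=h(b)$ fixed, consider $q_0(z):=(1-p(z))e^{-ha(z)}$ and
$q_1(z):=p(z)e^{hz}$. As $z$ moves from $b$ to $b_*$, each $q_j$ changes by
$O(1/n)$, and $q_0+q_1$ changes by $o(1/n)$. For bounded $b$, this holds by
smoothness and because $q_0+q_1$ is maximal at $z=b$. For $b\to\infty$, it
holds because $q_j'=O(e^{-b/2})$ on $[b,\infty)$, by \eqref{eq:infty}. Hence,
if all the $X_i$'s have law $\mu_{b_*}$, then by \eqref{eq:tilt}
\[
 \P(S_n\ge x)\sim\Phi^ne^{-hx}\sum_{j\ge0}e^{-jhd(b_*)}\P(B_{n,r_*}=k+j),
 \qquad r_*=r+O(1/n).
\]
Here $k=nr_*+O(1)$, $d(b_*)\sim d$, and $1/(hd)=o(\sqrt n)$. By the local limit
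theorem, the sum is $\sim R_n$.
\end{proof}

\begin{corollary}\label{cor}
Let $n\to\infty$. If $x/\sqrt n\to\infty$ and $x/n\to0$, then
$\ln Q_n(x)\sim-x^2/(2n\sigma^2)$. Also,
\[
 \sup_xe^xQ_n(x)\sim L_n\sim\frac{(1+\vp)^{n+1}}{\sqrt{2\pi n\vp}}.
\]
\end{corollary}

\begin{proof}
If $x/n\to0$, then $b\to\sigma$, $m\sim h\sigma^2$, and
$\ln\Phi\sim h^2\sigma^2/2$. Since $\ln R_n=o(nh^2)$, the first claim follows
from Theorem~\ref{th:2}. The asymptotics of $L_n$ follow from the local limit
theorem, and the lower bound on the supremum follows from Theorem~\ref{th:1}.
For the upper bound, take any sequence $(x_n)$ and use Lemma~\ref{lem:upper}
with $b$ growing so fast that
$R_n\Phi^ne^{-hx_n}\sim(1+\vp)^{n+1}e^{-x_n}/\sqrt{2\pi n\vp}$.
\end{proof}

\section{Removing the error term: exact binomial bounds for $x$ of order $n$}
\label{exact}

For $x>0$ and $k\in\{1,\dots,n\}$, let $b_k$ be the only positive root of the
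equation $kb-(n-k)a(b)=x$, that is, of $K(b)=k$.

\begin{theorem}\label{th:3}
Let $0<t_1<t_2<\infty$. There is an $n_0=n_0(\vp,t_1,t_2)$ such that, for all
$n\ge n_0$ and all $x\in[t_1n,t_2n]$,
\begin{equation}\label{eq:th3}
 Q_n(x)=\max_{1\le k\le n}\P\big(B_{n,p(b_k)}\ge k\big).
\end{equation}
For such $n$ and $x$ and for $X_1,\dots,X_n\in\CC_{11}$, one has
$\P(S_n\ge x)=Q_n(x)$ if and only if all the $X_i$'s have the same law
$\mu_{b_k}$, with $k$ a maximizer in \eqref{eq:th3}.
\end{theorem}

To prove this, we shall majorize the indicator of $[0,\infty)$ by a smooth
function that touches it on a lattice. The jump of the indicator leaves the
slope of the majorant at $0$ free, and this slope will be chosen to give the
right sign to the first-order effect of any perturbation of $\mu_{b_k}$. The
higher-order effects will be dominated by the loss \eqref{eq:gap}.

In this section, $b$ stays in a compact subset of $(\sigma,\infty)$, on which
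the implied constants may depend. For $F\in C^2(\mathbb R)$ and
$X\in\CC_{11}$, let
\begin{gather*}
 \|F\|:=\sup_ye^{-|y|}|F''(y)|,\qquad s_F:=\frac{F(b)-F(-a)}d,\qquad
 \lambda:=\frac{\psi'(b)-s_\psi}{s_\psi-\psi'(-a)}>0,\\
 \ell(F):=F'(b)-s_F+\lambda\big(F'(-a)-s_F\big),\qquad
 \beta_b(X):=\E w(X)\I\{X>0\}.
\end{gather*}
Note that $\ell(F)=O(\|F\|)$ and $\beta_b(X)=O\big(\sqrt{\delta_b(X)}\big)$.
The linear functional $\ell$ vanishes on affine functions, on $\psi$, and on
the function $f$ in \eqref{eq:affine}. Hence, it vanishes on $y\mapsto e^{hy}$.

\begin{lemma}\label{lem:lin}
Let $X\in\CC_{11}$, $\beta:=\beta_b(X)$, $\delta:=\delta_b(X)$, and
$\|F\|<\infty$. Then
\begin{align}
 \E F(X)-\textstyle\int F\,d\mu_b&=\ell(F)\beta+O(\|F\|\delta),\label{eq:lin}\\
 d\,(p-\P(X>0))&=(1+\lambda)\beta+O(\delta),\label{eq:linp}\\
 \E w(Y)&=\Phi^{-1}(e^{hb}+\lambda e^{-ha})\beta+O(\delta).\label{eq:linw}
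\end{align}
\end{lemma}

\begin{proof}
Let $\alpha:=\E w(X)\I\{X\le0\}$. Expand $F(y)$ to the first order about $-a$
for $y\le0$ and about $b$ for $y>0$. The remainder is at most
$e^b\|F\|\psi(w(y))$ in absolute value. In view of \eqref{eq:Ew},
\[
 \E F(X)-\int F\,d\mu_b=\big(F'(-a)-s_F\big)\alpha+\big(F'(b)-s_F\big)\beta
 +O(\|F\|\delta).
\]
For $F=\psi$, the left-hand side is $O(\delta)$. So,
$\alpha=\lambda\beta+O(\delta)$, which gives \eqref{eq:lin} and
\eqref{eq:linp}. Since $w(e^{hw}-1)=O(\psi(w))$, we also have
$\E w(X)e^{hX}=e^{-ha}\alpha+e^{hb}\beta+O(\delta)$. Now \eqref{eq:linw}
follows by \eqref{eq:gap}.
\end{proof}

We now construct the majorant. Let $\rho$ be either of the $d$-periodic
functions
\begin{equation}\label{eq:rho}
 1-\kappa\sin^2(\pi z/d)\quad\text{and}\quad1+\kappa\sin(2\pi z/d),
\end{equation}
where the constant $\kappa$ is so small in absolute value that
$\rho(z)\ge e^{-hz}$ on $[0,d]$. With $g$ as in \eqref{eq:tilt}, let
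$\bar g(z):=\sum_{j\in\Z}g(z+jd)$. This periodic function equals
$e^{-hz}/(1-e^{-hd})$ on $[0,d)$. Fix a smooth function $\chi\ge0$ with compact
support in $(-1,1)$ such that $\sum_{j\in\Z}\chi(\cdot+j)=1$, and put
\[
 G(z):=g(z)+\big(\bar g(0)\rho(z)-\bar g(z)\big)\chi(z/d),\qquad
 H(z):=e^{hz}G(z).
\]
Near $0$ we have $\chi=1$ and hence
$G(z)=\bar g(0)\rho(z)-\sum_{j\ge1}e^{-h(z+jd)}$. So, $G$ is smooth, and $G$
and each of its derivatives are $O(e^{-h|z|})$. Moreover,
\begin{equation}\label{eq:H}
 \sum_{j\in\Z}G(z+jd)=\frac{\rho(z)}{1-e^{-hd}},\qquad
 H(z)\ge\I\{z\ge0\},\ \text{ with equality for }z\in d\Z.
\end{equation}
For $J\subset\{1,\dots,n\}$, let
\[
 F_J(y):=\frac1{A_n}\E H\Big(y-x+\sum_{i\notin J}X_i\Big),\quad\text{where}\quad
 A_n:=A_n(b):=R_n\Phi^ne^{-hx}.
\]

\begin{lemma}\label{lem:loc}
Suppose that $n\to\infty$, $X_i\in\CC_{11}$ for all $i$, and
\begin{equation}\label{eq:hyp}
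 x=nm(b)+o(\sqrt n),\qquad\sum_i\delta_b(X_i)\to0,\qquad\sum_i\beta_b(X_i)\to0.
\end{equation}
Then
\[
 F_J(y)=\Phi^{-|J|}e^{hy}\rho\big(y-x-(n-|J|)a\big)+E_J(y),
\]
where $\sup_ye^{-|y|}|E_J^{(j)}(y)|\to0$ for $j=0,1,2,3$, uniformly over
$|J|\le2$.
\end{lemma}

\begin{proof}
All sums over $i$ in this proof are over $i\notin J$. By tilting and
\eqref{eq:gap},
\[
 F_J(y)=(1+o(1))\,\Phi^{-|J|}e^{hy}R_n^{-1}\E G\big(y-x+\textstyle\sum Y_i\big),
\]
where the factor $1+o(1)$ does not depend on $y$. Write $Y_i=d\xi_i-a+W_i$,
with $\xi_i:=\I\{Y_i>0\}$ and $W_i:=w(Y_i)$. By \eqref{eq:close} and
\eqref{eq:linw},
\[
 \sum\E W_i^2\to0,\qquad\sum\E W_i\to0,\qquad\sum(\E\xi_i-r)^2\to0.
\]
In particular, $N:=\sum\xi_i$ has mean $nr+o(\sqrt n)$ and variance
$\sim nr(1-r)$.

Let $\Gamma$ be $G$ or any fixed derivative of $G$. Let $Z$ be a sum of at
least $n/3$ of the $Y_i$'s, or of at least $n/3$ of the $d\xi_i$'s. The
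Kolmogorov--Rogozin inequality with $l=d/2$ and the decay of $\Gamma$ and
$\Gamma'$ show that $z\mapsto\E\Gamma(z+Z)$ has supremum norm and Lipschitz
constant $O(n^{-1/2})$.

Split the indices into two blocks, each of size at least $n/3$. In
$\E\Gamma(z+\sum Y_i)$, replace the sum of the $W_i$'s over the first block by
its mean. Integrating first over the second block, we see that the error is
$O(n^{-1/2})(\sum\E W_i^2)^{1/2}=o(n^{-1/2})$. Do the same with the roles of
the blocks exchanged, and then remove the total mean $\sum\E W_i=o(1)$. We get,
uniformly in $z$,
\[
 \E\Gamma\big(z+\textstyle\sum Y_i\big)
 =\E\Gamma\big(z-(n-|J|)a+dN\big)+o(n^{-1/2}).
\]
Now $(x+na)/d=nr+o(\sqrt n)$. So, by the local limit theorem and \eqref{eq:H},
\[
 R_n^{-1}\E G^{(j)}\big(y-x+\textstyle\sum Y_i\big)
 -\rho^{(j)}\big(y-x-(n-|J|)a\big)\to0
\]
uniformly over bounded $y$. This difference is also bounded uniformly over all
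$y$. Since $h$ is bounded away from $1$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:3}]
The set of laws of the r.v.'s in $\CC_{11}$ is weakly compact, by uniform
integrability and Fatou's lemma, and $\P(S_n\ge x)$ is upper semicontinuous in
these laws. So, $Q_n(x)$ is attained. It suffices to show that, for large $n$,
all the $X_i$'s in any maximizer have the same law $\mu_{b_k}$ for some $k$.
Suppose that this fails along a sequence of $n$'s, $x$'s, and maximizers, with
$n\to\infty$ and $x/n\in[t_1,t_2]$.

\emph{Step 1: The total distance from a two-point law is small.} Let
$m(\hat b)=x/n$. Then $\hat b$ stays in a compact subset of $(\sigma,\infty)$.
By Theorem~\ref{th:2} and Lemma~\ref{lem:upper}, $\E e^{hS_n}\sim\Phi^n$ at
$b=\hat b$. So, by \eqref{eq:gap}, $\sum\delta_{\hat b}(X_i)\to0$. It follows
that, for any $b=\hat b+o(n^{-1/2})$,
\begin{equation}\label{eq:near}
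 x=nm(b)+o(\sqrt n),\qquad\sum\delta_b(X_i)\to0,\qquad A_n(b)\sim Q_n(x).
\end{equation}
The second relation holds because $\psi(w+\eta)=O(\psi(w)+\eta^2)$ for
$|\eta|\le1$. The third holds because, by \eqref{eq:saddle}, the smooth
function $\ln\Phi-hx/n$ of $b$ has its minimum at $\hat b$.

\emph{Step 2: The point $x$ is nearly on the lattice.} By \eqref{eq:close} and
the Cauchy--Schwarz inequality,
$\frac1n\sum\P(X_i>0)=p(\hat b)+o(n^{-1/2})$. Since $p'<0$, this average equals
$p(\tilde b)$ for some $\tilde b=\hat b+o(n^{-1/2})$. By \eqref{eq:near} and
\eqref{eq:linp}, conditions \eqref{eq:hyp} hold at $b=\tilde b$. Use
Lemma~\ref{lem:loc} with the first function in \eqref{eq:rho} and $\kappa>0$:
\[
 1+o(1)=\frac{\P(S_n\ge x)}{A_n(\tilde b)}\le F_\emptyset(0)
 =1-\kappa\sin^2\big(\pi K(\tilde b)\big)+o(1).
\]
Hence, $K(\tilde b)=k+o(1)$ for an integer $k\sim nr$. By \eqref{eq:K},
$b_k=\tilde b+o(1/n)$, so that $np(b_k)-\sum\P(X_i>0)\to0$. Thus,
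\eqref{eq:hyp} holds at $b=b_k$ as well.

\emph{Step 3: Interpolation.} From now on, $b=b_k$, so that $x+na=kd$. Write
$\delta_i:=\delta_b(X_i)$ and $\beta_i:=\beta_b(X_i)$. Renumbering and passing
to a subsequence, assume that $\delta_1=\min_i\delta_i$ and that $\sum\beta_i$
is either always nonnegative or always negative. Take the second function in
\eqref{eq:rho}, with a constant $\kappa\ne0$ such that
$\kappa\sum\beta_i\le0$.

For $s\in[0,1]$, replace the law of each $X_i$ by its mixture with $\mu_b$,
with respective weights $s$ and $1-s$. Let $F_J$ now refer to these mixtures,
and let $V(s):=F_\emptyset(0)$. The mixing multiplies $\delta_i$ and $\beta_i$
by $s$, so that Lemma~\ref{lem:loc} applies, uniformly in $s$. Hence, for large
$n$ and $|J|\le2$,
\begin{equation}\label{eq:T}
 F_J(y)=\Phi^{-|J|}e^{hy}+T_J(y),\qquad
 T_J^{(j)}(y)=O(|\kappa|e^{|y|})\quad(j\le3).
\end{equation}
Here and below, the implied constants do not depend on $\kappa$. By
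\eqref{eq:gap} and by \eqref{eq:lin} applied to $T_{\{i\}}$, for some $c_0>0$
not depending on $\kappa$,
\begin{equation}\label{eq:V'}
 V'(s)=\sum_i\Big(\E F_{\{i\}}(X_i)-\int F_{\{i\}}\,d\mu_b\Big)
 \le\big(-c_0+O(|\kappa|)\big)\sum_i\delta_i+\sum_i\ell(F_{\{i\}})\beta_i.
\end{equation}

The coefficients in the last sum are nearly equal to one another. Indeed, for
$i\ne1$, let
\[
 M_i(z):=\ell\big(F_{\{1,i\}}(\cdot+z)\big)=\ell\big(T_{\{1,i\}}(\cdot+z)\big).
\]
By \eqref{eq:T}, $\|M_i\|=O(|\kappa|)$. The functions $F_{\{i\}}$ and
$F_{\{1\}}$ are the integrals of $F_{\{1,i\}}(\cdot+z)$ in $z$ with respect to
the first and the $i$th mixtures, respectively. So, by \eqref{eq:lin} and the
choice of $\delta_1$,
\[
 \ell(F_{\{i\}})-\ell(F_{\{1\}})=s\big(\E M_i(X_1)-\E M_i(X_i)\big)
 =O\big(|\kappa|\sqrt{\delta_i}\big).
\]
Therefore, the last sum in \eqref{eq:V'} equals
$\ell(F_{\{1\}})\sum\beta_i+O(|\kappa|)\sum\delta_i$. By Lemma~\ref{lem:loc},
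the main term of $F_{\{1\}}(y)$ is $\Phi^{-1}e^{hy}\rho(y+a)$, whence
\[
 \ell(F_{\{1\}})=\frac{2\pi\kappa}{d\,\Phi}\big(e^{hb}+\lambda e^{-ha}\big)+o(1).
\]
So, $\ell(F_{\{1\}})\sum\beta_i\le0$ for large $n$. Fixing $|\kappa|$ small
enough, we conclude that, for large $n$, $V'(s)\le-\frac12c_0\sum\delta_i$ for
all $s\in[0,1]$.

Finally, by \eqref{eq:H}, $A_nV(1)\ge\P(S_n\ge x)=Q_n(x)$, whereas
$A_nV(0)=\P(B_{n,p}\ge k)\le Q_n(x)$. Thus, $\sum\delta_i=0$. That is, every
$X_i$ has law $\mu_{b_k}$, which is the desired contradiction.
\end{proof}

\section{Illustration of the improvements and of their limits}\label{illustr}

Let $\vp=1$. Then $\sigma=1.146\dots$, and by Corollary~\ref{cor} the constant
$4$ in the first line of \eqref{eq:pin} can be replaced by
$2\sigma^2+o(1)=2.627\ldots+o(1)$ for $\sqrt n\ll x\ll n$, and by nothing
smaller. For summands in $\CC_1$, the constants $C$ in the bound
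$\P(S_n\ge x)\le Ce^{-x}$ compare as follows (after rounding).
\begin{center}
\begin{tabular}{l|ccc}
 & $n=2$ & $n=10$ & $n=100$\\ \hline
 $e^n$, from \eqref{eq:pin} & $7.39$ & $22026$ & $2.69\cdot10^{43}$\\
 $2^n$, from \eqref{eq:markov} & $4$ & $1024$ & $1.27\cdot10^{30}$\\
 best possible, from Theorem~\ref{th:1} & $2$ & $252$ & $1.01\cdot10^{29}$
\end{tabular}
\end{center}

The proofs of \eqref{eq:pin} and \eqref{eq:markov} apply equally well to
martingale differences whose conditional laws are in $\CC_{11}$. For bounded
summands, the missing factors are available for martingales too \cite{bent}.
In contrast, the factor of order $n^{-1/2}$ gained here over \eqref{eq:markov}
is not.

\begin{example}
Take any $\vp>0$, and let $\nu_b$ be as in the proof of Theorem~\ref{th:1}. Let
$X_1,\dots,X_{n-1}$ be independent with law $\nu_{x/n}$. Given these, let $X_n$
have law $\nu_{x-S_{n-1}}$. All the conditional laws are in $\CC_1$. Since
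$x-S_{n-1}\ge x/n$, as $x\to\infty$ we have
\[
 e^x\P(S_n\ge x)\sim\vp\E e^{S_{n-1}}\to\vp(1+\vp)^{n-1}.
\]
So, for martingales, the constant in \eqref{eq:markov} is optimal up to the
factor $(1+\vp)/\vp$.
\end{example}

Some restrictions on $n$ are also needed.

\begin{example}
Let $\vp=1$. The zero-mean r.v.\ $X$ with values $-1$ and $1/4$ is in $\CC_1$,
and $e^{1/4}\P(X\ge1/4)=1.027\ldots>L_1$. So, $L_n$ is not a valid constant for
$n=1$.

Next, let $n=3$, let $X_1$ and $X_2$ have law $\mu_b$, let $X_3$ have law
$\mu_\sigma$, and let $x=b-a+\sigma$. Then, as $b\to\infty$,
\[
 e^x\P(S_3\ge x)\ge e^xp(1-p)\to e^\sigma=3.146\ldots>3=L_3,
\]
while the right-hand side of \eqref{eq:th3} is $\sim3e^{-x}$. So,
Theorem~\ref{th:1} does not extend as stated to $\CC_{11}$, and \eqref{eq:th3}
fails for $n=3$ and large $x$.
\end{example}

\section{Conclusion}

For independent zero-mean summands with a common bound on their Orlicz norms,
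at a fixed threshold level, the room for improvement in the bounds of
\cite{pin22} can be summarized as follows.
\begin{itemize}
 \item For the usual sub-exponential norm and every $n\ge2$, the best constant
 in front of $e^{-x}$ is $\binom n{\lfloor n/2\rfloor}$. For either Orlicz
 function and any threshold level, the best constant is
 $\sim(1+\vp)^{n+1}/\sqrt{2\pi n\vp}$ as $n\to\infty$. The factor $n^{-1/2}$
 cannot be obtained by any argument that also applies to martingales.
 \item For $\psi_{11}$, the best bound is given by \eqref{eq:th2} up to a
 factor $1+o(1)$ whenever $n\to\infty$ and $x/\sqrt n\to\infty$.
 \item For $\psi_{11}$, for $x/n$ in a compact subset of $(0,\infty)$, and for
 large $n$, the best bound is exactly the binomial tail \eqref{eq:th3}, and all
 the extremal distributions have been identified.
\end{itemize}
The proof of Theorem~\ref{th:3} gives no numerical value of $n_0$. It also
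leaves open whether \eqref{eq:th3} remains exact when $n\to\infty$ and $x/n$
tends to $0$ or $\infty$, with $x/\sqrt n\to\infty$.

\end{document}
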